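# When the Variational Autoencoder Does Not Solve Robust PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Dai, Wang, Aston, Hua and Wipf (2018) concerns a variational autoencoder (VAE) with an affine decoder mean and a flexible diagonal decoder covariance. It states that, once the variance floor $\alpha$ is small, global minimizers solve robust PCA whenever the latter has a unique solution. We show that this statement is false and determine how far it can fail. First, there are outlier-free data of rank $d-1$ that robust PCA recovers uniquely, but on which all except two singular values of every optimal decoder vanish. Second, the optimal cost can depart from the predicted value by as much as is possible. On $d$-dimensional data, the per-sample coefficient of $\log\alpha$ can be wrong by $\Theta(d)$ additively and by a factor $2^{\Theta(d)}$, and both orders are optimal. Finally, we prove that the equivalence holds asymptotically if the decoder weights are at most $\alpha^{-o(1)}$. No fixed power of $1/\alpha$ suffices, and even with bounded weights $\alpha$ may have to be doubly exponentially small in $d$.

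## 1. Introduction

Let $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ be a data matrix, to be modeled by a VAE (Kingma and Welling, 2014; Rezende et al., 2014) with latent prior $\mathcal N(0,I_\kappa)$. The encoder assigns to $x_i$ a distribution $q_i=\mathcal N(\mu_i,\Sigma_i)$. The decoder is *partially affine*: given $z$, it is Gaussian with mean $Wz$ and covariance $\mathrm{diag}[\gamma_1(z),\dots,\gamma_d(z)]$. Up to a constant, twice the negative evidence lower bound is $\mathcal L_\alpha=\sum_i\ell_i$, where

$$
\ell_i=\mathbb E_{q_i}\sum_{j=1}^d\left[\frac{(x_{ij}-w_jz)^2}{\gamma_j(z)}+\log\gamma_j(z)\right]+\mathrm{tr}\,\Sigma_i-\log\det\Sigma_i-\kappa+\|\mu_i\|^2 \tag{1}
$$

and $w_j$ is the $j$-th row of $W$. Following Dai et al. (2018), we impose $\gamma_j\ge\alpha$ and $\Sigma_i\succeq\alpha I$ and otherwise allow unlimited capacity. Thus the $\gamma_j$ are arbitrary continuous functions, and the encoder moments of distinct samples are free.

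Robust PCA (RPCA; Candès et al., 2011; Chandrasekaran et al., 2011) is the problem

$$
R(X)=\min_{L,S}\ n\cdot\mathrm{rank}\,L+\|S\|_0\quad\text{s.t.}\quad X=L+S. \tag{2}
$$

Suppose (2) has a unique solution $(L^*,S^*)$ and $\kappa\ge\mathrm{rank}\,L^*$. The theorem in Section 3.1 of Dai et al. (2018) asserts that, for small $\alpha$, every global minimizer of (1) has $\mathrm{span}\,W=\mathrm{span}\,L^*$, and has $\gamma_j(\mu_i)>\alpha$ exactly at the outliers. To compare the two problems, write $\Lambda=\log(1/\alpha)$ and define their *gains*

$$
g_\alpha=-\frac{\min\mathcal L_\alpha}{n\Lambda},\qquad g_{\rm RPCA}=d-\frac{R(X)}{n}.
$$

The proof of that theorem rests on the claim that $g_\alpha\to g_{\rm RPCA}$. We show that this claim and the theorem both fail; we know of no earlier counterexample. Our contributions are as follows.

1. For every even $d\ge44$, we construct outlier-free data of rank $d-1$ that RPCA recovers uniquely, while every optimal VAE decoder retains only two directions.

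2. We find the worst-case discrepancy. The difference $g_\alpha-g_{\rm RPCA}$ can be of order $d$, even when the RPCA solution wins by almost the largest possible margin. The ratio can be exponential in $d$. Both results have matching upper bounds.

3. We repair the theorem with a subpolynomial bound on $\|W\|$, and show that no polynomial bound works for all data.

Section 2 gives two general bounds on (1). Sections 3 and 4 present the counterexamples, and Section 5 gives the repair. Section 6 concludes. Proofs are in the appendices.

**Notation:** We write $[d]=\{1,\dots,d\}$. For $T\subseteq[d]$, $\mathbb R^T$ is the space of vectors supported on $T$, and a subscript $T$ selects those rows. The $e_j$ are the coordinate vectors, and $H=\{x:\mathbf 1^\top x=0\}$. The $a$-th largest singular value is $\sigma_a$, and $\|W\|=\sigma_1(W)$. The VAE's estimate of $L^*$ is $\hat L=[W\mu_1,\dots,W\mu_n]$. The letter $C$ denotes absolute constants. Unless stated otherwise, limits are taken as $\alpha\to0$ with $X$ fixed. A quantity is *negligible* if it is $O(\alpha^\eta)$ for some $\eta>0$. A *near-minimizer* is a choice of parameters along a sequence $\alpha\to0$ with $\mathcal L_\alpha\le\min\mathcal L_\alpha+o(\Lambda)$.

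## 2. Partially Affine Decoder and Approximate Decompositions

For a subspace $U\subseteq\mathbb R^d$, define

$$
g(U,x)=d-\min\{\dim(U+\mathbb R^S):x\in U+\mathbb R^S\}=d-\dim U-\min_{l\in U}\|x-l\|_0 .
$$

The two expressions agree because $S$ can be thinned until the sum is direct. A decomposition with $\mathrm{span}\,L=U$ costs at least $\sum_i[d-g(U,x_i)]$ in (2), and $g_{\rm RPCA}=\max_U\frac1n\sum_ig(U,x_i)$.

The first lemma eliminates the variance network.

**Lemma 1.** *Let $\Gamma_i$ be diagonal with entries $\Gamma_{ij}=\max\{\alpha,\mathbb E_{q_i}(x_{ij}-w_jz)^2\}$. All feasible parameters satisfy*

$$
\ell_i\ge\log\det(WW^\top+\Gamma_i)+\|\mu_i\|^2-Cd .
$$

*Moreover, $\mathcal L_\alpha$ attains its minimum, with or without a constraint $\|W\|\le M$.*

Taking $W=0$ shows that $\min\mathcal L_\alpha\le O(1)$. Hence near-minimizers have $\|\mu_i\|^2=O(\Lambda)$.

The second lemma shows that the VAE can use inexact decompositions.

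**Lemma 2.** *Let $\dim U=\rho$ with $1\le\rho\le\kappa$, let $M\ge1$, and let $\alpha\le(2n)^{-4}$. Suppose $x_i=l_i+o_i+\varepsilon_i$, where $l_i\in U$, $o_i\in\mathbb R^{S_i}$, $\|l_i\|,\|o_i\|\le M$ and $\|\varepsilon_i\|\le M\sqrt\alpha$. Then there are feasible parameters, with $\|W\|=M$ and diagonal $\Sigma_i$, such that*

$$
\mathcal L_\alpha\le-\Lambda\sum_i(d-\rho-|S_i|)+nd\log(CM^2n^2\Lambda).
$$

It is known that low-rank plus sparse matrices do not form a closed set (Kumar et al., 2014; Tanner et al., 2019), and this is our starting point. Non-closedness alone is not enough, because the VAE pays for large entries through $\log M$. In the basic example of those papers, entries of size $M$ leave an error of order $1/M$. Our examples achieve error $M^{-N}$ with $N$ very large, so that the payment is small.

Any excess gain then forces the recovery to fail.

**Proposition 3.** *Suppose $(L,S)=(X,0)$ solves (2), $\mathrm{rank}\,X=r\ge1$, and $\liminf g_\alpha\ge g_{\rm RPCA}+\eta$ for some $\eta>0$.*

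1. *For every near-minimizer and every index $a>r-\eta$, both $\sigma_a(W)$ and $\sigma_a(\hat L)$ are negligible. In particular, $\hat L$ stays bounded away from $X$.*
2. *For all small $\alpha$, every global minimizer has $\gamma_j(\mu_i)>\alpha$ for some $i,j$. That is, it reports an outlier where there is none.*

## 3. Dimension Collapse on Outlier-Free Data

**Theorem 4.** *For every even $d\ge44$ there is a matrix $X$ of rank $d-1$, with columns in the unit ball of $H$, for which $(X,0)$ is the unique solution of (2). For every $\kappa\ge2$,*

$$
\liminf g_\alpha>g_{\rm RPCA}=1,
$$

*and every near-minimizer has $\sigma_2(W)\ge\alpha^{o(1)}$, while $\sigma_3(W)$ is negligible.*

Some remarks help to place this result.

- With $\kappa\ge d-1$, all hypotheses of Dai et al. (2018) hold, and Proposition 3 contradicts their conclusion. The gap in their argument is in the evaluation of competing solutions, whose parameters are held fixed as $\alpha\to0$. The solutions that win here move with $\alpha$.

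- Appending zero rows to $X$ preserves uniqueness and the excess gain. The failure therefore also occurs when the rank is an arbitrarily small fraction of the dimension.

- Koehler et al. (2022) exhibit parameter sequences of excessive dimension along which the VAE loss tends to $-\infty$, without regard to its rate. Theorem 4 concerns the optimal rate, and the dimension is too small. Recovery results with a scalar decoder variance (Dai and Wipf, 2019; Zheng et al., 2022; Lu et al., 2025) concern different models and are not contradicted.

- Wipf (2012) states a similar equivalence for the objective $\sum_i[x_i^\top(\Psi+\Gamma_i)^{-1}x_i+\log\det(\Psi+\Gamma_i)]$, with $\Psi\succeq0$ and diagonal $\Gamma_i\succeq\alpha I$. In Lemma 1 we have $x_i^\top(WW^\top+\Gamma_i)^{-1}x_i\le\|\mu_i\|^2+d$. So the optimal value of that objective has at least the same excess gain.

The construction encodes polynomial equations by incidences, in the tradition of von Staudt and Mnëv (1988). The equations have no solution. By the standard device of repeated squaring, they have extremely accurate approximate solutions.

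## 4. The Largest Possible Discrepancy

In Theorem 4, RPCA prefers the true solution only narrowly. One might hope that a large margin rescues the equivalence, or that the two gains are always close. The next result rules out both.

**Theorem 5.** *There is $c>0$ such that, for every sufficiently large $d$, some finite mixture of Gaussians on $H$ has the following property. Draw $n\ge d^6$ independent samples and put $\epsilon=2^{-cd}+n^{-1/13}$. With probability at least $1-e^{-d}$:*

1. *The unique solution of (2) is $(X,0)$, with cost $n(d-1)$. Every decomposition with $\mathrm{span}\,L\ne H$ costs at least $n(d-\epsilon)$.*
2. *For every $\kappa\ge d-1$, we have $\liminf g_\alpha\ge cd$.*

*For a second mixture, on $\mathbb R^d$, part 2 holds with the same probability while $g_{\rm RPCA}\le\epsilon$.*

The trivial decomposition $L=0$ costs at most $nd$, so the margin in part 1 is asymptotically the largest possible. Nevertheless, by Proposition 3, the VAE discards a constant fraction of the true dimensions.

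The discrepancy cannot be of larger order.

**Proposition 6.** *For all $X$ and $\kappa$, $\ \limsup g_\alpha\le\min\{d,\ 2^dg_{\rm RPCA}\}$.*

Taking $n=2^d$ in Theorem 5, we conclude that the worst-case difference of the gains is $\Theta(d)$ and their worst-case ratio is $2^{\Theta(d)}$.

## 5. Restoring the Equivalence

Both counterexamples let the weights grow as a power of $1/\alpha$. Excluding such growth is enough for recovery.

**Theorem 7.** *Suppose (2) has a unique solution $(L^*,S^*)$ with $1\le\mathrm{rank}\,L^*\le\kappa$. Let $M_0\ge1$ bound the column norms of $L^*$ and $S^*$. Restrict (1) to $\|W\|\le M_\alpha$, where $M_0\le M_\alpha=\alpha^{-o(1)}$. Then the restricted gain converges to $g_{\rm RPCA}$, and every near-minimizer of the restricted problem satisfies:*

1. *$\hat L\to L^*$;*
2. *$\sigma_a(W)$ is negligible if and only if $a>\mathrm{rank}\,L^*$;*
3. *$\Gamma_{ij}$ is negligible if and only if entry $j$ of the $i$-th column of $S^*$ is zero.*

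No incoherence or genericity assumption is needed. The example from Section 3 limits how much this theorem can be strengthened.

**Corollary 8.** *Take the data of Theorem 4, with $\kappa\ge d-1$ and $N=2^{d/2-2}$.*

1. *For every $\theta>1/(2N)$, the conclusions of Theorem 4 persist under the constraint $\|W\|\le\alpha^{-\theta}$.*
2. *Let $d$ be large and impose $\|W\|\le2d$. Whenever $4^{-N}\le\alpha\le e^{-d^5}$, every minimizer has $\sigma_{d-1}(W)\le\alpha^{1/(13d^3)}$.*

By part 1, any exponent $\theta$ valid for all $d$-dimensional data must be exponentially small in $d$. In part 2, Theorem 7 applies, so recovery eventually occurs. However, a true direction is still suppressed when $\alpha$ is doubly exponentially small.

## 6. Discussion

The partially affine VAE rewards approximate decompositions, charging for both their error and their size. RPCA rewards only exact ones. This difference has three consequences.

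- Uniqueness of the RPCA solution does not control the VAE optimum, even with a nearly maximal margin.
- The self-regularization of the VAE can remove real directions, as well as superfluous ones.
- A mild cap on the decoder weights restores asymptotic recovery, although the required variance floor can be extremely small.

These are worst-case statements about the objective. Theorem 4 uses exponentially many samples, and our unoptimized constants in Theorem 5 require $d$ above $10^{20}$. Both examples use samples from specially arranged subspaces. We do not claim that the failure is typical or that gradient descent finds it, and the experiments of Dai et al. (2018) are unaffected.

## Appendix A. Proof of Lemma 1

For $\gamma\ge\alpha$ we have $r^2/\gamma+\log\gamma\ge\log\max\{\alpha,r^2\}$. Every Gaussian $r$ satisfies $\mathbb E\log r^2\ge\log\mathbb Er^2-C$. Indeed, after scaling to $\mathbb Er^2=1$, its density on $[-\frac12,\frac12]$ is bounded by an absolute constant. Therefore

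$$
\ell_i\ge\log\det\Gamma_i+\mathrm{tr}\,\Sigma_i-\log\det\Sigma_i-\kappa+\|\mu_i\|^2-Cd. \tag{3}
$$

Put $B=I+W^\top\Gamma_i^{-1}W$. Since $\Gamma_{ij}\ge w_j\Sigma_iw_j^\top$, we have $\mathrm{tr}\,\Sigma_i\ge\mathrm{tr}(B\Sigma_i)-d$. Also $\mathrm{tr}(B\Sigma_i)-\log\det\Sigma_i-\kappa\ge\log\det B$. The identity $\det\Gamma_i\det B=\det(WW^\top+\Gamma_i)$ gives the bound.

For fixed $W$ and encoder moments, pointwise minimization gives the unique optimal continuous variance function

$$
\gamma_j(z)=\max\left\{\alpha,\ \frac{\sum_iq_i(z)(x_{ij}-w_jz)^2}{\sum_iq_i(z)}\right\}. \tag{4}
$$

After substituting (4), the objective is lower semicontinuous in the finitely many remaining parameters, by Fatou's lemma. Its sublevel sets are bounded, by (3) and $\Gamma_{ij}\ge\alpha\max\{1,\|w_j\|^2\}$. So the minimum is attained. ∎

## Appendix B. Proof of Lemma 2

We adapt the candidate solution of Dai et al. (2018), whose variance function identifies a sample from its code. Equal samples are given the same code and the same decomposition, one with smallest $|S_i|$.

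Let $\Omega$ be an orthonormal basis matrix of $U$. Set

$$
W=M[\Omega,\,0],\qquad\Sigma_i=\mathrm{diag}[\alpha I_\rho,\,I_{\kappa-\rho}],\qquad h=2\sqrt\Lambda .
$$

Let $\mu_i$ be $\Omega^\top l_i/M+8h\sqrt\alpha\,b_ie_1$, padded with zeros, where $b_i\in\{0,\dots,n-1\}$. Choose the $b_i$ successively so that the first coordinates of distinct samples' codes are at least $4h\sqrt\alpha$ apart. This is possible because each earlier code excludes at most one value. Since $\alpha\le(2n)^{-4}$, we have $\|\mu_i\|\le C$.

Let $D_{ij}=(Mnh)^2$ for $j\in S_i$, and $D_{ij}=\alpha(Mnh)^2$ otherwise. Set $\gamma_j(z)=D_{ij}$ when $|z_1-\mu_{i1}|\le h\sqrt\alpha$. Interpolate linearly in $z_1$ between these intervals and extend by constants. Then $\gamma_j\ge\alpha$, and $\alpha D_{ij}\le\gamma_j\le D_{ij}/\alpha$ everywhere.

Under $q_i$, the residual $r_j=x_{ij}-w_jz$ is Gaussian with $\mathbb Er_j^2\le CD_{ij}$. The code leaves its own interval with probability at most $2\alpha^2$. By Cauchy–Schwarz, that event contributes at most $C$ to $\mathbb E[r_j^2/\gamma_j]$, and it raises $\mathbb E\log\gamma_j$ by at most $2\alpha^2\Lambda$. Hence coordinate $j$ costs at most $\log D_{ij}+C$. The remaining terms of (1) total at most $\rho\Lambda+C$. Summing proves the lemma. ∎

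## Appendix C. Proof of Proposition 3

Here $g_{\rm RPCA}=d-r$. Lemma 1 gives

$$
2a\log\sigma_a(W)-(d-a)\Lambda\le\log\det(WW^\top+\alpha I)\le-(d-r+\eta-o(1))\Lambda .
$$

So $\sigma_a(W)$ is negligible for $a>r-\eta$. Since $\|\mu_i\|^2=O(\Lambda)$, so is $\sigma_a(\hat L)$. This proves part 1.

For part 2, suppose that global minimizers along some sequence have $\gamma_j(\mu_i)=\alpha$ for all $i,j$. For each $i$, let $i'$ maximize $q_{i'}(\mu_i)$. By (4), $|x_{i'j}-w_j\mu_i|\le\sqrt{n\alpha}$ for all $j$. Pass to a subsequence on which $i\mapsto i'$ is fixed. Put $L'=[x_{1'},\dots,x_{n'}]$, $U=\mathrm{span}\,L'$ and $S_i=\mathrm{supp}(x_i-x_{i'})$.

For $j\in S_i$, $\Gamma_{ij}$ is bounded away from zero. Also $x_{i'}=W\mu_i+O(\sqrt\alpha)$. Consequently

$$
O(\Lambda)\,(WW^\top+\Gamma_i)\succeq L'L'^\top+\sum_{j\in S_i}e_je_j^\top+\alpha I .
$$

The first two terms on the right form a fixed matrix whose range $U+\mathbb R^{S_i}$ contains $x_i$. Lemma 1 now gives $\ell_i\ge-(g(U,x_i)+o(1))\Lambda$. Thus $g_\alpha\le g_{\rm RPCA}+o(1)$ along the subsequence, a contradiction. ∎

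## Appendix D. Proof of Theorem 4

We first describe limits of VAE solutions in a form that also covers exact decompositions. We then construct the data, exhibit a good VAE solution, and bound its competitors.

### D.1 Profiles

A *profile* of $X$ consists of subspaces $U_T\subseteq\mathbb R^T$, one for each $T\subseteq[d]$, and sets $T_1,\dots,T_n$, such that

$$
(x_i)_{T_i}\in U_{T_i},\qquad\rho-(d-|T|)\le\dim U_T\le\rho,\qquad\text{where }\rho=\dim U_{[d]} .
$$

The *score* of sample $i$ is $|T_i|-\dim U_{T_i}$, which is at most $d-\rho$. Every subspace $U$ yields a profile with scores $g(U,x_i)$: take its coordinate projections, and let $T_i$ be the complement of an optimal set $S$.

**Lemma 9.** *Every parameter sequence with $\mathcal L_\alpha\le O(\Lambda)$ has a subsequence and a profile such that $\ell_i\ge-(\mathrm{score}_i+o(1))\Lambda$. Along it, $\rho$ singular values of $W$ are at least $\alpha^{o(1)}$ and the rest are negligible.*

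*Proof.* Pass to a subsequence on which orthonormal eigenbases of all the matrices $W_TW_T^\top$ converge. Arrange also that $\log(\cdot)/\Lambda$ converges in $[-\infty,\infty]$ for all their eigenvalues and all $\Gamma_{ij}$. Each of these quantities is then negligible or at least $\alpha^{o(1)}$.

Let $U_T$ be the limiting span of the eigenvectors with non-negligible eigenvalues. Interlacing gives the dimension bounds. Let $T_i=\{j:\Gamma_{ij}\text{ is negligible}\}$. On $T_i$, the vector $x_i-W\mu_i$ is negligible. Since $\|\mu_i\|^2=O(\Lambda)$ by Lemma 1, it follows that $(x_i)_{T_i}\in U_{T_i}$. Finally, a Schur complement gives

$$
\det(WW^\top+\Gamma_i)\ge\det(W_{T_i}W_{T_i}^\top+\alpha I)\prod_{j\notin T_i}\Gamma_{ij}\ge\alpha^{\mathrm{score}_i+o(1)} .
$$

Apply Lemma 1. ∎

### D.2 The Data

Write $d=2k+4$ with $k\ge20$, and name the coordinates $1,2,3,a_1,\dots,a_{k+1},b_1,\dots,b_k$. Put

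$$
N=2^k,\qquad w=5k+4,\qquad\Theta=w(d+2)-1,\qquad\nu=16d^32^d .
$$

Then $\Theta\le3d^2$ and $\Theta d/N\le1/4$.

A *type* is a subspace $E\subseteq H$ together with a weight. There are three basic types:

- the *bulk* type $H$, of weight $w(d-3)-\frac12$;
- the *zero* type $\{0\}$, of weight $w$;
- the *frame* type, of weight $3w$, consisting of the vectors in $H$ whose third coordinate is the sum of the first two. Its *triple* is $(1,2,3)$.

Each *test* type consists of the vectors in $H$ whose restriction to a triple of coordinates is a multiple of a vector $y$. In the table, $j$ ranges over $1,\dots,k$. The last column is used in D.3.

| Type | Triple | $y$ | Weight | Code $z$ |
|---|---|---|---|---|
| Anchor$_j$ | $(1,2,a_j)$ | $(0,1,-1)$ | 2 | $(0,1)$ |
| Anchor$_{k+1}$ | $(1,2,a_{k+1})$ | $(1,0,1)$ | 2 | $(1,0)$ |
| I$_j$ | $(3,a_j,b_j)$ | $(0,2,1)$ | 1 | $\frac{2}{v_j+1}(1,-1)$ |
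| II$_j$ | $(1,a_j,b_j)$ | $(1,1,1)$ | 1 | $(1,v_j-1)$ |
| III$_j$ | $(2,b_j,a_{j+1})$ | $(0,1,1)$ | 1 | $(1/v_{j+1},0)$ |
| IV | $(1,a_1,a_{k+1})$ | $(1,1,0)$ | 1 | $(1,v_1-1)$ |

The test weights sum to $w-1$, and all weights sum to $\Theta-\frac12$. For each type, draw $\nu$ times its weight in independent uniform samples from the unit ball of $E$. Thus $n=\nu(\Theta-\frac12)$. Almost surely, any $d$ samples of one type span its subspace. Fix such an outcome.

### D.3 A Candidate Solution

For $0<t\le\frac12$, put

$$
v_j=\frac{1+t^{2^{j-1}}}{1-t^{2^{j-1}}}\in(1,3],\qquad j=1,\dots,k+1 .
$$

These numbers satisfy Heron's recurrence $2v_jv_{j+1}=v_j^2+1$. Let $B\in\mathbb R^{d\times2}$ have first three rows $(1,0),(0,1),(1,1)$, and for $j\le k$ let

$$
B_{a_j}=(v_j,-1),\qquad B_{b_j}=\Big(v_{j+1},\frac{1-v_j}{2v_j}\Big),\qquad B_{a_{k+1}}=\Big(1,\frac{-1}{v_1-1}\Big).
$$

Substitution shows that, for each code in the table, $Bz$ equals $y$ on the triple. The one exception is III$_k$, whose last coordinate has error $1-1/v_{k+1}\le2t^N$.

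For a test sample, let $l_i$ be the matching multiple of $Bz$, and let $S_i$ be the complement of its triple. For every other sample, let $l_i=B(x_{i1},x_{i2})^\top$. Take $S_i=\emptyset$ for zero samples, $S_i=[d]\setminus\{1,2,3\}$ for frame samples, and $S_i=[d]\setminus\{1,2\}$ for bulk samples. Then

$$
\sum_i(d-2-|S_i|)=\nu\,[\,w(d-2)+3w+(w-1)\,]=\nu\Theta .
$$

The rows of $B$ have norm at most $2/t$, and the codes have norm at most $\sqrt5$. If $t^N\le\sqrt\alpha$ and $\alpha\le(2n)^{-4}$, Lemma 2 therefore applies with $M=d/t$ and gives

$$
\mathcal L_\alpha\le-\nu\Theta\Lambda+nd\log(Cd^2n^2\Lambda/t^2). \tag{5}
$$

Choosing $t=\alpha^{1/(2N)}$, we obtain

$$
\liminf ng_\alpha\ge\nu\Theta-nd/N\ge\nu(\Theta-\tfrac14)>n. \tag{6}
$$

### D.4 Competing Profiles

Fix a profile. Call a sample of type $E$ *regular* if $U_{T_i}$ contains the projection of $E$ onto $T_i$. For each type and each $T$, fewer than $d$ irregular samples have $T_i=T$. There are at most $2d$ types, so irregular samples score at most $2d^32^d=\nu/8$ in total.

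For a regular sample, the space $V_i=\{v\in\mathbb R^{T_i}:v\perp U_{T_i}\}$ lies in $E^\perp$, and its dimension is the score. For a frame or test type, $E^\perp$ is spanned by $\mathbf 1$ and at most two vectors supported on the triple. We distinguish four cases, each assuming that the earlier ones fail.

*Case 1: a regular bulk sample has positive score.* Then $\mathbf 1\in V_i$, so $T_i=[d]$ and $U_{[d]}=H$. Every score is at most 1, and the total is at most $n$.

*Case 2: for a regular frame or test sample, $V_i$ contains a vector not supported on the triple.* That vector has at least $d-3$ nonzero entries, and $\dim V_i\le3$. Hence $\rho\ge d-6$, and every score is at most 6. The regular total is at most $30w\nu\le\nu(\Theta-1)$.

In the remaining cases, regular test samples score at most 2 and regular frame samples at most 1. A regular frame sample that scores has $T_i\supseteq\{1,2,3\}$, which forces $\rho\ge2$.

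*Case 3: $\rho\ne2$, or no regular frame sample scores.* The regular zero and frame samples together score at most $\nu wd$. The regular total is at most $\nu[wd+2(w-1)]=\nu(\Theta-1)$.

*Case 4: $\rho=2$ and a regular frame sample scores.*

In Cases 1–3, the total score is at most $n$. By (6), every profile obtained from a near-minimizer through Lemma 9 must therefore be in Case 4. This applies to every subsequence, which proves the claims about $\sigma_2(W)$ and $\sigma_3(W)$.

### D.5 Uniqueness of the RPCA Solution

Consider the profile of a subspace $U\ne H$. Case 1 cannot occur, and Cases 2 and 3 give a total score below $n$.

In Case 4, the only relation among the first three coordinates of $U$ is the frame relation. So $U$ has a basis matrix $B$ whose first three rows are $(1,0),(0,1),(1,1)$. For each test type, form the $3\times3$ matrix $[B_{\rm triple},\,y]$. Regular samples of that type score at most its corank. We claim that the weighted sum of these coranks is at most $w-2$.

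The anchor, I and III matrices have rank at least two, and all test matrices are nonzero. If II$_j$ has rank one, then $B_{a_j}=(1,0)$ and Anchor$_j$ is nonsingular. If IV has rank one, then $B_{a_{k+1}}=0$ and Anchor$_{k+1}$ is nonsingular. Compare with the value $w-1$, obtained when every corank is one. Each nonsingular anchor loses two units and allows at most one to be regained. Thus the claim can fail only if every test matrix is singular.

Suppose they all are. The anchors give $B_{a_j}=(v_j,-1)$ for $j\le k$, and $B_{a_{k+1}}=(v_{k+1},\beta)$ with $v_{k+1}=1$, for some real numbers $v_j,\beta$. Type III gives $B_{b_j}=(v_{j+1},u_j)$ for some $u_j$. Types I, II and IV then give

$$
2(v_{j+1}-u_j)=v_j+1,\qquad v_{j+1}+(v_j-1)u_j=1,\qquad(v_1-1)\beta=-1 .
$$

Eliminating $u_j$ yields $2v_jv_{j+1}=v_j^2+1$. Hence $v_{j+1}=1$ forces $v_j=1$, and by descent $v_1=1$. This contradicts the last equation and proves the claim.

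The regular total in Case 4 is therefore at most $\nu[w(d-2)+3w+w-2]=\nu(\Theta-1)$. So $\sum_ig(U,x_i)<n$ for every $U\ne H$, and every decomposition with $\mathrm{span}\,L\ne H$ costs more than $n(d-1)$. A decomposition with $\mathrm{span}\,L=H$ costs $n(d-1)+\|S\|_0$. The unique optimum is $(X,0)$. ∎

## Appendix E. Proof of Theorem 5

The data are built from truncated polynomials. Evaluation at a small number almost respects their multiplication, and the VAE exploits this. The main work is to show that no exact decomposition can imitate it.

### E.1 The Data

Let $N=2^{60}$ and work in $\mathbb R[\delta]/(\delta^N)$. Put

$$
G=\mathrm{span}\{1,\delta,\delta^2,\delta^4,\dots,\delta^{N/2}\},\qquad P=\mathrm{span}\{fh:f,h\in G\}.
$$

The space $P$ has a monomial basis of size $p=1+60+\binom{60}{2}=1831$. Set

$$
q=5120p^4,\qquad s=\Big\lfloor\frac{d-1}{q+3p}\Big\rfloor,\qquad K=3s,\qquad m=qs .
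$$

Since $2(q+3p)\le N$, we have $d\le sN$ whenever $s\ge1$.

Choose $b_1,\dots,b_m\in G^K$ whose monomial coefficients are algebraically independent over $\mathbb Q$. Define a linear map $A:\mathbb R^d\to P^K$ as follows. Its first $m$ columns are $\delta b_1,\dots,\delta b_m$. Its next $pK$ columns are the monomial basis of $P^K$. The remaining columns, of which there is at least one, are zero.

Split $[m]$ into $s$ groups of size $q$. A *pattern* $J$ contains one index from each group. Define

$$
F_J=\mathrm{span}\{fb_j:f\in G,\ j\in J\},\qquad E'_J=A^{-1}(F_J),\qquad E_J=E'_J\cap H .
$$

The first mixture draws a uniform pattern $J$, then a standard Gaussian vector in $E_J$. The second uses $E'_J$ instead.

### E.2 A Candidate Solution

Let $A_t:\mathbb R^d\to\mathbb R^K$ be $A$ followed by evaluation of the reduced polynomials at $\delta=t$. The columns of $A$ that are constant basis vectors give a fixed map $\iota$ with $A_t\iota=I_K$. Thus $U_t=\ker A_t$ has dimension $d-K$.

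Let $x\in E'_J$, with $Ax=\sum_{j\in J}f_jb_j$. Before reduction these products have degree at most $N$, so

$$
A_tx=\sum_{j\in J}f_j(t)b_j(t)-t^Nu
$$

for some $u\in\mathbb R^K$ independent of $t$. Put $o=\sum_{j\in J}t^{-1}f_j(t)e_j$. Then $A_to=\sum_{j\in J}f_j(t)b_j(t)$, and hence $x-o+t^N\iota u\in U_t$.

Apply Lemma 2 with $t=\alpha^{1/(2N)}$, $M=O(1/t)$ and $|S_i|=s$. For either mixture,

$$
\liminf g_\alpha\ge K-s-d/N\ge s .
$$

This proves part 2.

### E.3 Exact Decompositions

A *circuit* of a subspace $V\subseteq\mathbb R^d$ is a nonzero vector of $V$ with inclusion-minimal support. There are finitely many circuits up to scale. If $g(U,x)>0$, then $x$ lies in a proper subspace $U+\mathbb R^S$, so $x$ is orthogonal to a circuit of $U^\perp$.

We need one algebraic fact.

**Lemma 10.** *For every nonzero linear functional $\varphi$ on $P$, there are $h\in G$ and a monomial $f\in G$ with $\varphi(\delta h)=0$ and $\varphi(fh)\ne0$.*

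*Proof.* Suppose not, and put $\psi(h)=\varphi(\delta h)$. The symmetric form $\varphi(fh)$ on $G$ is nonzero, and its radical contains $\ker\psi$. So $\psi\neq0$ and $\varphi(fh)=\lambda\psi(f)\psi(h)$ for some $\lambda\ne0$. Taking $f=\delta$ shows that $\psi(\delta)\ne0$.

On the other hand, $(\delta^{N/2})^2=0$ gives $\psi(\delta^{N/2})=0$. The identities $\psi(\delta^u)^2=\psi(1)\psi(\delta^{2u})$, for $u=N/4,N/8,\dots,1$, then give $\psi(\delta)=0$. ∎

The next lemma is the core of the proof. Algebraically independent entries are a classical source of rigid matrices (see Kumar et al., 2014), and linearizing algebraic dependence by derivations is also standard (Ingleton, 1971). The first step resembles the passage to a spread subfamily in Alweiss et al. (2021).

**Lemma 11.** *Let $\omega=\log_2(4q)$. For every subspace $V\subseteq\mathbb R^d$, at most a fraction $d^\omega2^{-s}$ of the patterns $J$ admit a circuit $v_J$ of $V$ with $v_J\perp E_J$ and $v_J\notin\mathbb R\mathbf 1$.*

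*Proof.* Assume some pattern admits such a circuit, and fix one $v_J$ for each pattern that does. We can write

$$
v_J=A^\top c_J+\tau_J\mathbf 1,
$$

where $c_J$ is a nonzero functional on $P^K$ that vanishes on $F_J$. The map $(c,\tau)\mapsto A^\top c+\tau\mathbf 1$ is injective, because $A$ is onto and has a zero column. We use the $pK+1$ entries of $(c,\tau)$, in the dual monomial basis, as coordinates on its image.

**Step 1: spreading the circuits.** For a subspace $V'$ of the span of the $v_J$, let $\pi(V')$ be the fraction of all patterns whose chosen circuit lies in $V'$. Choose $V'\ne0$ to maximize $\pi(V')/(\dim V')^\omega$, and put $r=\dim V'\le pK+1<4ps$. The fraction in the lemma is at most $d^\omega\pi(V')$. It therefore suffices to derive a contradiction from $\pi(V')>2^{-s}$.

Draw $16pr$ patterns $J_a$ independently and uniformly from those counted by $\pi(V')$. Write $v_a,c_a,\tau_a$ for their data. By maximality,

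$$
\Pr(v_a\in V'')\le2^{-\omega}=\frac1{4q}\quad\text{for every }V''\subseteq V'\text{ with }\dim V''\le r/2. \tag{7}
$$

Each $v_a$ is also a circuit of $V'$. So there is a set $Z_a\subseteq[d]$ of size $r-1$ such that the vectors of $V'$ vanishing on $Z_a$ are exactly the multiples of $v_a$. Choose it as a function of $J_a$. Say that draw $a$ *touches* $j\in[m]$ if $j\in J_a\cup Z_a$. Each draw touches at most $5ps$ indices.

**Step 2: finding many free pairs.** Let

$$
Y(c)=\{y\in\mathbb R^K:c(fy)=0\text{ for all }f\in P\},
$$

which has codimension at most $p$. Let $Y_{a,j}$ be the intersection of $Y(c_{a'})$ over the draws $a'\ne a$ that touch $j$. An empty intersection is $\mathbb R^K$. Call $(a,j)$ *free* if $j\in J_a$ and $Y_{a,j}\not\subseteq Y(c_a)$.

Fix $a$ and condition on all other draws. Let $n_j$ be the number of these that touch $j$, and let $\mathcal C=\{j:n_j>r/(4p^2)\}$. Then

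$$
|\mathcal C|\le16pr\cdot5ps\cdot4p^2/r=m/16 .
$$

For a uniform pattern $J$, the arithmetic–geometric mean inequality gives $\mathbb E\,16^{|J\cap\mathcal C|}\le(1+\frac{15}{16})^s\le2^s$. Since $\pi(V')>2^{-s}$, we get $\mathbb E\,16^{|J_a\cap\mathcal C|}\le4^s$. By Jensen's inequality, $\mathbb E|J_a\cap\mathcal C|\le s/2$.

Now let $j\notin\mathcal C$. If $n_j=0$, the inclusion $Y_{a,j}\subseteq Y(c_a)$ is impossible, because $c_a\ne0$. If $n_j\ge1$, the pairs $(c,\tau)$ with $Y_{a,j}\subseteq Y(c)$ form a space of dimension at most $p^2n_j+1\le r/2$. By (7), the inclusion then has probability at most $1/(4q)$. Summing over the $m=qs$ indices, it holds for at most $s/4$ indices outside $\mathcal C$ in expectation.

Thus each draw supplies at least $s-s/2-s/4=s/4$ free pairs in expectation. Fix an outcome with at least $4prs$ free pairs. This number exceeds $r(pK+1)$.

**Step 3: differentiating.** For each free pair, pick $y\in Y_{a,j}\setminus Y(c_a)$. Apply Lemma 10 to $\varphi(f)=c_a(fy)$ to obtain $h$, and set $\zeta_{a,j}=hy\in G^K$. Then:

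- (i) $c_{a'}(\delta\zeta_{a,j})=0$ for every draw $a'$ touching $j$, including $a'=a$;
- (ii) $c_{a'}(f\zeta_{a,j})=0$ for all $f\in G$ and every $a'\ne a$ touching $j$;
- (iii) $c_a(f\zeta_{a,j})\ne0$ for some monomial $f\in G$.

Recall that a derivation of $\mathbb R$ is a $\mathbb Q$-linear map $\mathbb R\to\mathbb R$ obeying the product rule. Any assignment of values to algebraically independent numbers extends to a derivation. We apply derivations coordinatewise. Choose $\partial_{a,j}$ that sends $b_j$ to $\zeta_{a,j}$ and every other $b_{j'}$ to zero.

A basis of $V'$ has $r(pK+1)$ entries in the $(c,\tau)$ coordinates, which is fewer than the number of free pairs. So there are real numbers $\beta_{a,j}$, not all zero, such that the derivation $\partial=\sum\beta_{a,j}\partial_{a,j}$ annihilates all these entries. Expanding $(c_a,\tau_a)$ in this basis shows that $(\partial c_a,\partial\tau_a)$ represents a vector of $V'$.

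For $j\in Z_a$, differentiate the equation $c_a(Ae_j)+\tau_a=0$:

$$
(\partial c_a)(Ae_j)+\partial\tau_a=-c_a\big(\partial(Ae_j)\big)=0 .
$$

The last equality follows from (i) when $j\le m$. For $j>m$, it holds because $Ae_j$ has rational coordinates. By the choice of $Z_a$, the functional $\partial c_a$ is therefore a multiple of $c_a$, and so it vanishes on $F_{J_a}$.

Finally, take a free pair $(a,j)$ and the monomial $f$ from (iii). Differentiating $c_a(fb_j)=0$ and using (ii) gives

$$
0=c_a(f\,\partial b_j)=\beta_{a,j}\,c_a(f\zeta_{a,j}).
$$

Hence every $\beta_{a,j}$ is zero, a contradiction. ∎

If $U\ne H$, then $\mathbf 1$ is not a circuit of $U^\perp$, since a circuit with full support spans its space. Also, a Gaussian vector in $E_J$ is almost surely orthogonal only to those circuits that are orthogonal to all of $E_J$. For the first mixture, Lemma 11 thus gives

$$
\Pr\big(g(U,x)>0\big)\le d^\omega2^{-s}\qquad\text{for every }U\ne H. \tag{8}
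$$

For the second mixture, (8) holds for every $U$. Indeed, a nonzero vector orthogonal to $E'_J$ is orthogonal to $E_J$, and it is not a multiple of $\mathbf 1$ because $A$ has a zero column.

### E.4 Passing to Finite Samples

We use two published facts.

- A list of $k$ polynomials of degree at most $D$ in $v$ variables has at most $\binom{kD+v}{v}\le(kD+1)^v$ zero-patterns (Rónyai et al., 2001).
- Suppose a class of sets induces at most $\Pi$ subsets on any $2n$ points, and $nu^2\ge2$. Then, with probability at least $1-4\Pi e^{-nu^2/8}$, all its empirical frequencies are within $u$ of their probabilities (Vapnik and Chervonenkis, 1971).

Represent $U$ as the span of a $d\times d$ matrix $B$. The value $g(U,x)$ is determined by which minors of $[B,x]$ vanish. So the sets $\{x:g(U,x)>0\}$ satisfy $\Pi\le(dn4^{d+1}+1)^{d^2}$.

Take $u=n^{-1/13}/d$. For $n\ge d^6$ and large $d$, the failure probability is at most $e^{-d}$. Outside that event, every $U$ covered by (8) satisfies

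$$
\frac1n\sum_ig(U,x_i)\le d^{\omega+1}2^{-s}+n^{-1/13}\le\epsilon,
$$

provided $c$ is small enough. For the second mixture, this says that $g_{\rm RPCA}\le\epsilon$. For the first, it gives the margin in part 1. Since $(X,0)$ costs at most $n(d-1)$ and $\epsilon<1$, it follows that $X$ spans $H$ and that $(X,0)$ is the unique optimum. ∎

## Appendix F. Proof of Proposition 6

Apply Lemma 9 to minimizers along a sequence realizing $\limsup g_\alpha$. This limit is at most the average score, which is at most $d$.

For fixed $T$, the subspace $U=U_T\oplus\mathbb R^{[d]\setminus T}$ contains every sample with $T_i=T$, and $g(U,x_i)$ equals its score. These samples therefore score at most $ng_{\rm RPCA}$ in total. Sum over the $2^d$ sets $T$. ∎

## Appendix G. Proof of Theorem 7

Lemma 2, with $M=M_0$ and $\varepsilon_i=0$, shows that every near-minimizer satisfies

$$
\mathcal L_\alpha\le(R(X)-nd+o(1))\Lambda. \tag{9}
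$$

We will convert it into an exact decomposition over a larger field.

Fix a nonprincipal ultrafilter on the sequence of values of $\alpha$. For a real sequence $y$, let $\mathrm{val}(y)\in[-\infty,\infty]$ be the ultralimit of $\log|y|/\log\alpha$. The sequences with $\mathrm{val}\ge0$, modulo those with $\mathrm{val}>0$, form an ordered field $\mathbb F\supseteq\mathbb R$.

By the Tarski–Seidenberg principle, a first-order statement with real parameters that holds in $\mathbb R$ holds in every real closed extension (Bochnak et al., 1998). Applying this to the real closure of $\mathbb F$ shows that $(L^*,S^*)$ is also the unique solution of (2) over $\mathbb F$. Write $l_i^*,s_i^*$ for its columns.

The entries of $W$ and $\mu_i$ are subpolynomial, so they have images $\bar W,\bar\mu_i$ over $\mathbb F$. Put $\bar U=\mathrm{span}\,\bar W$, $\rho=\dim\bar U$ and $S_i=\{j:\mathrm{val}(\Gamma_{ij})\le0\}$. Then $x_i-\bar W\bar\mu_i\in\mathbb F^{S_i}$. Choose any $B_i\subseteq S_i$ with $\bar U\oplus\mathbb F^{B_i}=\bar U+\mathbb F^{S_i}$. This gives a decomposition of $X$ over $\mathbb F$ of cost at most $n\rho+\sum_i|B_i|$.

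Take $\rho$ independent columns of $\bar W$ together with the $e_j$ for $j\in B_i$. Complete them to a basis using further coordinate vectors. The corresponding term in the Cauchy–Binet formula gives, along the ultrafilter,

$$
\det(WW^\top+\Gamma_i)\ge\alpha^{d-\rho-|B_i|+o(1)} .
$$

By Lemma 1 and (9),

$$
R(X)\le n\rho+\sum_i|B_i|\le nd+\lim\mathcal L_\alpha/\Lambda\le R(X).
$$

This identifies the limiting gain. By uniqueness, $\bar U=\mathrm{span}\,L^*$ and $B_i=\mathrm{supp}\,s_i^*$, for every admissible choice of $B_i$.

No $e_j$ lies in $\mathrm{span}\,L^*$. Otherwise, moving row $j$ of $L^*$ into $S^*$ would lower the rank by one and add at most $n$ outliers, contradicting uniqueness. So every $j\in S_i$ belongs to some admissible $B_i$, and $S_i=\mathrm{supp}\,s_i^*$. The sum $\bar U+\mathbb F^{S_i}$ is then direct, which forces $\bar W\bar\mu_i=l_i^*$.

Finally, $\rho$ is the number of singular values of $W$ with $\mathrm{val}=0$, because the largest $a\times a$ minor is comparable to $\sigma_1\cdots\sigma_a$. All these conclusions hold for every nonprincipal ultrafilter, so they hold along the whole sequence. ∎

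## Appendix H. Proof of Corollary 8

The candidate giving (6) has $\|W\|=d\alpha^{-1/(2N)}$, which is at most $\alpha^{-\theta}$ for small $\alpha$. The argument of D.4 then applies unchanged. This proves part 1.

For part 2, use (5) with $t=\frac12$, so that $\|W\|=2d$. In the stated range, $t^N\le\sqrt\alpha$, and both $\log n$ and $\log\Lambda$ are at most $Cd$. For large $d$ we also have $\alpha\le(2n)^{-4}$. Since $\nu\Theta/n\ge1+1/(6d^2)$, Lemma 1 shows that every minimizer satisfies

$$
2(d-1)\log\sigma_{d-1}(W)-\Lambda-Cd\le\frac{\mathcal L_\alpha}{n}\le-\Big(1+\frac1{6d^2}\Big)\Lambda+Cd^2 .
$$

Hence $\log\sigma_{d-1}(W)\le-\Lambda/(12d^3)+Cd$. For $\Lambda\ge d^5$ and large $d$, this is at most $-\Lambda/(13d^3)$. ∎

## References

R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194(3), 2021.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

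E. Candès, X. Li, Y. Ma, and J. Wright. Robust principal component analysis? *Journal of the ACM*, 58(3), 2011.

V. Chandrasekaran, S. Sanghavi, P. Parrilo, and A. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM Journal on Optimization*, 21(2), 2011.

B. Dai, Y. Wang, J. Aston, G. Hua, and D. Wipf. Connections with robust PCA and the role of emergent sparsity in variational autoencoder models. *JMLR*, 19(41):1–42, 2018. Also available as *Hidden talents of the variational autoencoder*, arXiv:1706.05148.

B. Dai and D. Wipf. Diagnosing and enhancing VAE models. *ICLR*, 2019.

A. W. Ingleton. Representation of matroids. In *Combinatorial Mathematics and its Applications*. Academic Press, 1971.

D. Kingma and M. Welling. Auto-encoding variational Bayes. *ICLR*, 2014.

F. Koehler, V. Mehta, C. Zhou, and A. Risteski. Variational autoencoders in the presence of low-dimensional data: landscape and implicit bias. *ICLR*, 2022.

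A. Kumar, S. Lokam, V. Patankar, and J. Sarma. Using elimination theory to construct rigid matrices. *Computational Complexity*, 23, 2014.

Y. Lu, X. Zhu, T. He, and D. Wipf. Sparse autoencoders, again? *ICML*, 2025.

N. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Mathematics*, 1346, 1988.

D. Rezende, S. Mohamed, and D. Wierstra. Stochastic backpropagation and approximate inference in deep generative models. *ICML*, 2014.

L. Rónyai, L. Babai, and M. Ganapathy. On the number of zero-patterns of a sequence of polynomials. *Journal of the AMS*, 14(3), 2001.

J. Tanner, A. Thompson, and S. Vary. Matrix rigidity and the ill-posedness of robust PCA and matrix completion. *SIAM Journal on Mathematics of Data Science*, 1(3):537–554, 2019.

V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, 16(2), 1971.

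D. Wipf. Non-convex rank minimization via an empirical Bayesian approach. *UAI*, 2012.

Y. Zheng, T. He, Y. Qiu, and D. Wipf. Learning manifold dimensions with conditional variational autoencoders. *NeurIPS*, 2022.
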